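# How Sparse Can a Handover Schedule Be? Tight Bounds for Pre-Scheduled Exploration in HetNets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user who learns which of $M$ rested Markovian radio access technologies (RATs) is best can limit handovers by switching only at slots fixed in advance. The mHS algorithm of Wang, Dutta, Buccapatnam and Chiang does so with $\Theta(t/\sqrt{\ln t})$ switching opportunities in $t$ slots. We determine how few suffice. We assume bounded throughputs, eigenvalue gaps of at least a known $\varepsilon$, and initial laws within a known factor of stationarity. Suppose that, at every time $t$, a RAT with throughput gap $\Delta$ may have been used at most $C\ln(e+t\varepsilon\Delta^2)/(\varepsilon\Delta^2)$ times in expectation. For fixed $M$ and all sufficiently large $C$, we prove that the sparsest schedule has $\Theta(\ln t\,\ln\ln t)$ opportunities, with coefficient $(2M-1+o(1))/\ln^2 C$ as $C\to\infty$. The constant comes from the thinnest $(M-1)$-fold covering of the plane by translates of a triangle. Our policy switches only $O(\ln t)$ times on every sample path, so the extra factor is due to fixing the slots in advance. We also find the optimal order of the schedule under two weaker regret guarantees.**

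## I. Introduction

In a heterogeneous network (HetNet), a user equipment (UE) may have to choose among millimeter-wave (mmWave), cellular and Wi-Fi links whose statistics it does not know. Learning them takes handovers, and handovers are costly. Wang, Dutta, Buccapatnam and Chiang [1] model this as a bandit problem with rested, possibly non-reversible Markov chains.

Their solution, mHS, builds on the block scheme of [2] and has two parts. A scheduler, which sees no data, lists the slots at which a handover is permitted. An index rule then picks a RAT at each listed slot. Such a list can be announced in advance and shared by users with different channels. The mHS list is almost linear in size, however, although very few of its entries lead to a handover. This paper asks: *how many switching opportunities must be fixed in advance for regret to be order-optimal uniformly over time?*

Counting switches does not answer this question, because one list of block lengths must suit every throughput gap. A block that is long enough to separate two similar RATs is too long to spend on a clearly inferior one. Each block is also useful only for a limited period, since the required confidence grows with time. In suitable coordinates for time and gap, the region where a block is useful is a triangle. The $M-1$ inferior RATs need different blocks, so the triangles must form an $(M-1)$-fold covering.

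For fixed $M$, under the assumptions of Section II, our contributions are the following:

- We prove that the sharp finite-time form of logarithmic regret needs $\Omega(\ln t\ln\ln t)$ opportunities, even with randomized schedules and two-state channels (Theorem 1).
- For every sufficiently large regret constant $C$, we construct a matching schedule and policy (Section III-B, Theorem 2). The coefficients in the two bounds are both asymptotic to $(2M-1)/\ln^2C$ as $C\to\infty$.
- For large enough $C$, we show that the optimal size is $\Theta(\ln t)$ under the usual, weaker finite-time bound. Under a purely asymptotic bound, every $\omega(\ln\ln t)$ budget suffices and $O(\ln\ln t)$ does not (Theorem 3).

## II. System Model

### A. Markovian RATs

Fix $M\ge2$, $\varepsilon\in(0,1]$ and $B\ge1$, all known to the UE. An *instance* consists of $M$ independent RATs. RAT $j$ has a finite irreducible Markov chain with transition matrix $P_j$ and stationary law $\pi_j$. The chain moves only when the RAT is used, and the UE sees only throughputs. We assume:

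1. Throughputs lie in $[0,1]$. Given the states they are independent, each with a law determined by the RAT and its current state.
2. On mean-zero functions in $L^2(\pi_j)$, the norm of $P_j$ is at most $\sqrt{1-\varepsilon}$. Equivalently, $P_j^*P_j$ has eigenvalue gap at least $\varepsilon$, as in [1].
3. The law of the state at the first use is at most $B\pi_j$.

One-state (i.i.d.) RATs are allowed. We assume neither reversibility nor a unique best RAT.

### B. Schedules and Regret

A *schedule* is a set of slots $1=\tau_1<\tau_2<\cdots$. Block $i$ is $[\tau_i,\tau_{i+1})$ and has length $b_i$. A finite schedule ends with an infinite block. The *size* of the schedule is $A(t)=|\{i:\tau_i\le t\}|$. A schedule may be random, but it is independent of the channels and its law does not depend on the instance.

At the start of each block, a policy chooses one RAT for the whole block. It may use the schedule, all past observations and internal randomness.

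Let $\mu^j$ be the stationary mean throughput of RAT $j$, and put $\mu^*=\max_j\mu^j$ and $\Delta_j=\mu^*-\mu^j$. Let $T^j(t)$ count the uses of RAT $j$ up to time $t$, and let $S(t)$ count the switches. As in [1], the *total regret* is $\sum_j\Delta_jE[T^j(t)]$ plus the expected association and dissociation costs. These costs are RAT-specific constants, so they contribute $O(E[S(t)]+1)$.

## III. Online Learning on a Fixed Schedule

This section states the scheduling problem, describes our algorithm, and gives the matching bounds.

### A. Problem Formulation

Write $I_j=\varepsilon\Delta_j^2\le1$. We consider three guarantees of increasing strength:

$$\limsup_{t\to\infty}E[T^j(t)]/\ln t\le C/I_j, \tag{G1}$$

$$E[T^j(t)]\le C\ln(e+t)/I_j\quad\text{for all }t, \tag{G2}$$

$$E[T^j(t)]\le C\ln(e+tI_j)/I_j\quad\text{for all }t. \tag{G3}$$

A schedule *supports* a guarantee if some policy on it meets the guarantee for every instance and every $j$ with $\Delta_j>0$. We want the smallest such schedule.

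The bound stated for mHS has the form (G1), and (G2) is the form familiar from UCB [3]. Guarantee (G3) is the sharp finite-time form [4], [5]. It bounds $\sum_j\Delta_jE[T^j(t)]$ by $O(\ln t)$ on each instance and by $O(\sqrt{t/\varepsilon})$ in the worst case.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $k=M-1$ | Covering multiplicity | $A(t)$ | Opportunities up to $t$ |
| $q=2M-1$ | Lattice period | $S(t)$ | Switches up to $t$ |
| $y$ | Scale, about $\log(1/I_j)$ | $x$ | Stage, about $\log\log(tI_j)$ |
| $w$ | Approximate leg of a triangle | $\hat\mu^j(N)$ | Mean of the first $N$ samples of RAT $j$ |

TABLE I: Main Notation

### B. Scheduler and Network Selection Algorithm

The construction has integer parameters $p\ge1$ and $\beta$. Put
$$w=pq,\qquad W=w^3,\qquad J=q(w^2+1)^2,$$
so that $J\ge W\ge3M$. We require
$$\beta\ge10J,\qquad e^{\beta/2}\ge4BM\beta^{W+3}. \tag{1}$$

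Time is divided into *frames* $n=0,1,\dots$. The *scales* $y=0,1,\dots$ are grouped into *bands*, where band $a\ge0$ consists of $aW\le y<(a+1)W$. Band $a$ starts in stage $0$ and *enters stage* $x\ge1$ in frame $aW+\beta^x$. Let $x(n,y)$ be the stage, in frame $n$, of the band containing $y$. The sample size and accuracy at scale $y$ are
$$N(n,y)=\beta^{y+x(n,y)+2},\qquad \delta_y=(\varepsilon\beta^y)^{-1/2}.$$

For $a,c\ge0$, *cell* $(a,c)$ is the set of integer points $(x,y)$ with $cW<x\le(c+1)W$ and $y$ in band $a$. It *opens* when band $a$ enters stage $cW+1$. Its *corners* are the points
$$(u,v)=(cW+1+pg,\ aW+ph),\qquad g,h\in\mathbb Z,\quad g\equiv h\pmod q.$$
A corner *serves* $(x,y)$ if
$$x\ge u,\qquad y\ge v,\qquad x+y\le u+v+w. \tag{2}$$
Each corner that serves some point of its cell gives that cell a *lattice block* of length $\beta^{u+v+w+2}$. The block is placed in the frame in which band $a$ enters stage $\max(u,cW+1)$. We identify the block with its corner.

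**Algorithm 1: Lattice Scheduler**

**Input:** $M,p,\beta$. For $n=0,1,\dots$, build frame $n$ as follows.

1. Append the lattice blocks placed in frame $n$.
2. Append $3M$ identical *passes*. Each pass contains:
   - one *spare block* of length $\beta^{(a+1)W+x+2}$ for each band $a$ that enters a stage $x$ in this frame;
   - one *long block* of length $\beta^{n+2}$.

Lattice blocks carry the routine exploration, and spare blocks correct for poor estimates. Long blocks are mostly used for exploitation. The next lemma, proved in Appendix B, lets RATs with different gaps share the lattice without conflict. A *row* of a cell is its set of points with a given $y$.

**Lemma 1.** *Let $r_1,\dots,r_\rho$ be rows of a cell, with $\rho\le k$ and repetitions allowed. There are disjoint sets $\mathcal F_1,\dots,\mathcal F_\rho$ of the cell's lattice blocks such that each point of row $r_i$ is served by a block of $\mathcal F_i$, and each block of $\mathcal F_i$ has $v\le r_i$.*

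The policy reruns successive elimination [6] on its stored samples in every frame. It records the scale $\eta_j$ at which RAT $j$ is removed and uses it to reserve future blocks.

**Algorithm 2: Selection with Reservations**

**Initialization:** RAT 1 is the leader, and all $\eta_j=\infty$. In frame $n$:

1. For each cell $(a,c)$ that opens, give the row $r_j=\min\{\eta_j+1,(a+1)W-1\}$ to every RAT with $aW-1\le\eta_j<(a+1)W$. Reserve blocks for these RATs by Lemma 1.
2. Play each reserved lattice block of this frame on its RAT.
3. Make all RATs active and reset all $\eta_j=\infty$. For $y=0,\dots,n$, with $N=N(n,y)$:
   - Each active RAT with fewer than $N$ samples makes a *request*, which uses the next pass. On its first or second request of the frame, the RAT gets a shortest block of that pass with length at least $N$. On its third, it gets the long block.
   - Remove each active $j$ with $\hat\mu^j(N)<\max_{i\text{ active}}\hat\mu^i(N)-4\delta_y$, and set $\eta_j=y$.
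4. At the end of the frame, make a remaining active RAT the leader.

Every block that is neither reserved nor requested is played on the current leader.

Some RAT always remains active, so Step 1 involves at most $k$ RATs. Appendix C checks that the passes suffice for all requests.

### C. Bounds on the Size of the Schedule

**Theorem 1.** *There are constants $\kappa_M(C)>0$, independent of $\varepsilon$ and $B$, with $\kappa_M(C)\ln^2C\to2M-1$ as $C\to\infty$, such that every schedule supporting (G3) satisfies*
$$\liminf_{t\to\infty}\frac{E[A(t)]}{\ln t\,\ln\ln t}\ge\kappa_M(C).$$
*This holds even if (G3) is required only for stationary two-state channels. When $\varepsilon=1$, these channels are i.i.d. Bernoulli.*

*Proof (Sketch):* Let all inferior RATs have $I_j=e^{-y}$. By time $\exp(y+e^x)$, each needs about $e^{x+y}$ samples and can afford only about $C$ times as many. A block can supply them only if it has already started, was affordable when it started, and is still long enough. These three conditions define a triangle in the $(x,y)$ plane with legs about $\ln C$. The triangles must cover a rectangle of area about $\ln t\ln\ln t$ at least $k$ times, so the covering theorem of [9] applies. Appendix A gives the full proof, including the effects of randomization and of combining many short blocks. ■

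**Theorem 2.** *There is a constant $C_0(M,B)$ such that, for every $C\ge C_0$, Algorithms 1 and 2 have the following properties for suitable $p,\beta$ independent of $\varepsilon$.*

*i) Guarantee (G3) holds.*

*ii) $S(t)=O(\ln t)$ on every sample path, uniformly over instances. On each instance with a unique best RAT, $E[S(t)]=O(\ln\ln t)$.*

*iii) The schedule is deterministic and satisfies*
$$\limsup_{t\to\infty}\frac{A(t)}{\ln t\,\ln\ln t}\le\frac{2M-1+o(1)}{\ln^2C},$$
*where $o(1)\to0$ as $C\to\infty$ with $M$ and $B$ fixed.*

*Proof (Sketch):* When estimates are accurate, an inferior RAT is removed at one of two adjacent scales, and its reservations supply the samples it needs. A poor reservation is repaired with spare blocks, whose excess length is offset by the small probability of needing them. The remaining failures are rare enough to pay for a whole frame. Lattice blocks dominate the count when $p$ is large. Appendix C gives the full proof. ■

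**Remark 1.** The total regret is $O(\ln t)$ on every instance, including those with tied best RATs. On every path the policy switches at a vanishing fraction of its opportunities. Theorem 1 shows that this surplus of opportunities is unavoidable.

**Theorem 3.** *For every $C$, a schedule supporting (G2) has $E[A(t)]=\Omega(\ln t)$, and a schedule supporting (G1) has $E[A(t)]/\ln\ln t\to\infty$.*

*Conversely, let $C\ge6000MB$. Some deterministic schedule with $A(t)=O(\ln t)$ supports (G2). For every function $\phi(t)\to\infty$, some deterministic schedule with $A(t)\le\phi(t)\ln\ln t$ for all large $t$ supports (G1).*

The proof is in Appendix D.

## IV. Performance Evaluation

Table II compares the schedules analytically, for fixed $M$, $\varepsilon$, $B$ and sufficiently large $C$.

| Schedule | Opportunities up to time $t$ |
|---|---|
| mHS [1] | $\Theta(t/\sqrt{\ln t})$ |
| Sparsest for (G1) | Any $\omega(\ln\ln t)$, but not $O(\ln\ln t)$ |
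| Sparsest for (G2) | $\Theta(\ln t)$ |
| Sparsest for (G3) | $\Theta(\ln t\ln\ln t)$, with coefficient $\sim(2M-1)/\ln^2C$ as $C\to\infty$ |

TABLE II: Schedule Sizes

The first entry follows because frame $f$ of mHS has blocks of length $f$ and ends near slot $Me^{f^2}$. Its nearly linear schedule can therefore be replaced by a nearly logarithmic one, even under a guarantee of stronger form.

Our threshold $C_0$ is large, and we make no claim about performance at practical horizons. The upper and lower coefficients are proved to agree only in the limit $C\to\infty$.

## V. Related Work

**Markovian Bandits and RAT Selection:** The closest work is [1], together with the block schedule of Agrawal, Hegde and Teneketzis [2]. Both bound the switches made on one particular schedule and do not minimize its size. Sampling bounds proportional to the inverse eigenvalue gap are known [10], [11], so we do not claim that dependence as new.

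**Limited Switching and Batching:** When switching times may depend on the data, the geometrically growing runs of UCB2 [3] already give $O(\ln t)$ switches. Worst-case regret with few switches is studied in [12], [13]. For a known horizon, Perchet et al. [14] obtain the sharp two-armed regret order with $O(\ln t)$ predetermined batches, and Gao et al. [15] treat several arms. Jin et al. [16] obtain anytime asymptotic optimality with slightly more than $\ln\ln t$ batches. A batch grid fixes when feedback arrives, but the learner may divide each batch among the arms as it likes. Our schedule also fixes the length of every run. To our knowledge, neither the order $\ln t\ln\ln t$ nor the link to covering was known for this problem.

**Coverings by Triangles:** Januszewski [7] found the translative covering density of a triangle. Sriamorn [8] found the optimal multiple lattice coverings, and Algorithm 1 uses a lattice of that density. Sriamorn and Wetayawanich [9] proved that non-lattice multiple coverings are no thinner. Our proof of Lemma 1 borrows their ranking of triangles by the position of the hypotenuse. Step 1 of Appendix A is a version of the change of measure of Lai and Robbins [17].

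## VI. Conclusion

For sufficiently large regret constants, we have determined how sparse a predetermined switching schedule can be under three forms of logarithmic regret. Under the sharp finite-time form the answer is $\Theta(\ln t\ln\ln t)$, and its coefficient as $C\to\infty$ is given by a covering density. The exact coefficient for a fixed $C$ remains open.

## References

[1] M. Wang, A. Dutta, S. Buccapatnam, and M. Chiang, "Regret-minimizing exploration in HetNets with mmWave," *IEEE SECON*, 2016.

[2] R. Agrawal, M. Hegde, and D. Teneketzis, "Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost," *IEEE Trans. Automat. Control*, vol. 33, 1988.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, vol. 47, 2002.

[4] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, vol. 15, 1987.

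[5] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Period. Math. Hungar.*, vol. 61, 2010.

[6] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, vol. 7, 2006.

[7] J. Januszewski, "Covering the plane with translates of a triangle," *Discrete Comput. Geom.*, vol. 43, 2010.

[8] K. Sriamorn, "Multiple lattice packings and coverings of the plane with triangles," arXiv:1412.5096.

[9] K. Sriamorn and A. Wetayawanich, "On the multiple covering densities of triangles," *Discrete Comput. Geom.*, 2015; arXiv:1412.5391.

[10] C. Tekin and M. Liu, "Online algorithms for the multi-armed bandit problem with Markovian rewards," *Allerton*, 2010.

[11] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *JMLR*, vol. 22, 2021; arXiv:1802.00211.

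[12] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," *NIPS*, 2013.

[13] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825.

[14] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, 2016.

[15] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," *NeurIPS*, 2019.

[16] T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao, and Q. Gu, "Almost optimal anytime algorithm for batched multi-armed bandits," *ICML*, 2021.

[17] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

## Appendix

### A. Proof of Theorem 1

We use the following result [9, Theorem 1.1]. Let $m(L)$ be the least number of translates of a triangle $\triangle$, repetitions allowed, that cover each point of an $L\times L$ square at least $k$ times. Then
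$$\liminf_{L\to\infty}\frac{m(L)\operatorname{area}(\triangle)}{L^2}=\frac{2k+1}{2}.$$
A covering of a rectangle can be repeated periodically. Hence a $k$-fold covering of a rectangle of area $G$ by translates of a right triangle with both legs $\Lambda$ has at least
$$(2k+1)G/\Lambda^2 \tag{3}$$
members.

*Test instances.* Consider a channel whose state and throughput start as a Bernoulli($\theta$) variable. At each later use the state is redrawn from that law with probability $\varepsilon$, and is otherwise kept. This channel is stationary and has norm $1-\varepsilon\le\sqrt{1-\varepsilon}$ on mean-zero functions.

For an integer $y\ge y_0=\lceil5+\ln(1/\varepsilon)\rceil$, define $\Delta>0$ by $\varepsilon\Delta^2=e^{-y}$. In instance $\nu_y$, RAT 1 has $\theta=1/2$ and the others have $\theta=1/2-\Delta$. For $j\ne1$, instance $\nu_y^j$ changes RAT $j$ to $\theta=1/2+\Delta$. In each instance, let $U(t)$ count the slots up to the real time $t$ spent on that instance's inferior RATs.

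A guarantee with constant $C$ implies the same guarantee with any larger constant, so we may take $C$ large. In this subsection put
$$w=\lceil\ln(3kC)\rceil,\quad \sigma=\lceil4\ln w\rceil\ge5,\quad D=w+2\sigma,\quad t(x,y)=\exp(y+e^x).$$
Choose $x_0$, depending only on $k$ and $w$, such that all $x\ge x_0$ and $x'\in[x-D,x]$ satisfy
$$x'\ge1,\qquad e^{x'-2}\ge x'+D,\qquad 4k^2\exp(w+x-e^x/2)\le e^{-2\sigma}. \tag{4}$$

Fix a schedule and a policy. Call an integer point $(x,y)$ with $x\ge x_0$ and $y\ge y_0$ *admissible* if, on $\nu_y$ and on every $\nu_y^j$,
$$E[U(2t(x',y))]\le e^{w+x'+y}\quad\text{for all integers }x'\in[x-D,x]. \tag{5}$$

**Lemma 2.** *Let $\mathcal R$ be a product of two integer intervals. Suppose that every $(x,y)\in\mathcal R$ is admissible and has $t(x,y)\le T$. Then $E[A(T)]\ge\kappa|\mathcal R|$, where*
$$\kappa=\frac{(2k+1)(D+4)^{-2}-k(D+2)e^{-\sigma}}{1+2e^5k(D+1)e^{-\sigma}}.$$

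*Proof. Step 1: every inferior RAT needs many samples.* Fix $(x,y)\in\mathcal R$ and $j\ne1$. Put $t=t(x,y)$, $n=\lfloor e^{x+y-4}\rfloor$ and $H=\{T^j(t)\le n\}$. Write $P$ and $P'$ for the laws under $\nu_y$ and $\nu_y^j$.

On $H$, instance $\nu_y^j$ has $U(t)\ge\lfloor t\rfloor-n\ge t/2$. By (5),
$$P'(H)\le2\exp(w+x-e^x).$$

The event $H$ depends on RAT $j$ only through its first $n$ uses. Let $Z$ be the likelihood ratio $dP/dP'$ of the redraw indicators and drawn values in those uses. Put $\chi=16\Delta^2/(1-4\Delta^2)$, which is at most $17\Delta^2$ because $\Delta^2\le e^{-5}$. Then
$$E'[Z^2]=(1+\chi)(1+\varepsilon\chi)^{n-1}\le2\exp(17ne^{-y})\le2\exp(e^x/2).$$
By Cauchy–Schwarz, $P(H)^2\le P'(H)E'[Z^2]$. Thus (4) gives $P(H)\le e^{-\sigma}/k$.

Now apply Markov's inequality to (5) and take a union bound. Under $\nu_y$, with probability at least $1-(D+2)e^{-\sigma}$,
$$T^j(t(x,y))>e^{x+y-4}\quad\text{for all }j\ne1, \tag{6}$$
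$$U(2t(x',y))\le e^{w+\sigma+x'+y}\quad\text{for all integers }x'\in[x-D,x]. \tag{7}$$

*Step 2: from blocks to triangles.* For each block with $b_i<\tau_i$, put $\ell_i=\ln b_i$ and $x_i=\ln\ln(\tau_i/b_i)$, and define
$$\triangle_i=\{(\xi,\zeta):\ \xi\ge x_i,\ \ \zeta\ge\ell_i-x_i-w-\sigma-2,\ \ \xi+\zeta\le\ell_i+\sigma+2\}.$$
These are translates of one right triangle with legs $D+4$.

The *window* of $(x,y)$ is the time interval $(t(x-D,y),t(x,y)]$. A block is *small* for $(x,y)$ if $\ell_i<x+y-\sigma$. We call $(x,y)$:

- *crowded* if the small blocks starting in its window have total length at least $e^{x+y-5}$;
- *covered* if the square $[x,x+1]\times[y,y+1]$ lies in $\triangle_i$ for at least $k$ blocks with $\tau_i\le T$.

Both properties depend only on the schedule. We show that (6) and (7) imply one of them.

By (4), the right side of (7) is at most $t(x',y)$. So a block that starts by $t(x',y)$ and is played on an inferior RAT ends by $2t(x',y)$. All such blocks therefore have total length at most $e^{w+\sigma+x'+y}$. For $x'=x-D$ this bound is $e^{x+y-\sigma}\le e^{x+y-5}$. By (6), each inferior RAT then receives blocks starting in the window with total length at least $e^{x+y-5}$.

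If $(x,y)$ is not crowded, each of the $k$ inferior RATs receives such a block that is not small. These $k$ blocks are distinct. For any one of them, choose the integer $x'\in(x-D,x]$ with $t(x'-1,y)<\tau_i\le t(x',y)$. Then
$$x+y-\sigma\le\ell_i\le w+\sigma+x'+y. \tag{8}$$
Using (4), we obtain
$$e^{x'-2}\le e^{x'-1}-w-\sigma-x'\le\ln(\tau_i/b_i)\le e^{x'}-x+\sigma\le e^{x'}.$$
Hence $x'-2\le x_i\le x'\le x$. Together with (8), this places the square inside $\triangle_i$.

It follows that $(x,y)$ is neither crowded nor covered with probability at most $(D+2)e^{-\sigma}$. This probability does not depend on the instance.

*Step 3: few points are crowded.* Fix a block $i$ and an integer $m$. If $x+y=m$ and $\tau_i$ lies in the window of $(x,y)\in\mathcal R$, then (4) gives
$$e^{x-D-1}\le e^{x-D}-x<\ln\tau_i-m\le e^x.$$
At most $D+1$ integers $x$ satisfy this. Now sum $b_ie^{-x-y}$ over the points of $\mathcal R$ for which block $i$ is small and starts in the window. The sum is at most
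$$(D+1)\sum_{m>\ell_i+\sigma}e^{\ell_i-m}\le2(D+1)e^{-\sigma}.$$
Each crowded point receives total weight at least $e^{-5}$ from blocks with $\tau_i\le T$. So there are at most $2e^5(D+1)e^{-\sigma}A(T)$ crowded points.

*Step 4: completing the covering.* For each point of $\mathcal R$ that is not covered, add $k$ translates containing its unit square. The result is a $k$-fold covering of a rectangle of area $|\mathcal R|$. Applying (3) and taking expectations gives
$$\bigl(1+2e^5k(D+1)e^{-\sigma}\bigr)E[A(T)]+k(D+2)e^{-\sigma}|\mathcal R|\ge\frac{(2k+1)|\mathcal R|}{(D+4)^2}.$$
This proves the lemma. ■

As $C\to\infty$, we have $D\sim\ln C$ and $De^{-\sigma}=O(w^{-3})$. Hence $\kappa\ln^2C\to2k+1=2M-1$, and in particular $\kappa>0$ for large $C$.

In the test instances, every inferior RAT has $I_j\in\{e^{-y},4e^{-y}\}$. Since $\ln(e+4z)\le2\ln(e+z)$ for $z\ge0$, guarantee (G3) gives
$$E[U(2t(x',y))]\le kCe^y\ln\bigl(e+2\exp(e^{x'})\bigr)\le2kCe^{x'+y}\qquad(x'\ge1).$$
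Thus every integer point with $x\ge x_0$ and $y\ge y_0$ is admissible. Apply Lemma 2 to
$$x_0\le x\le\ln\ln T-\ln\ln\ln T,\qquad y_0\le y\le\ln T-\frac{\ln T}{\ln\ln T}.$$
This set has $(1+o(1))\ln T\ln\ln T$ points, which proves Theorem 1. ■

### B. Proof of Lemma 1

We first show that every point $(x,y)$ of cell $(a,c)$ is served at least $k$ times. Put $g_0=\lfloor(x-cW-1)/p\rfloor$ and $h_0=\lfloor(y-aW)/p\rfloor$. Let $z\in\{0,\dots,2k\}$ be the residue of $g_0-h_0$ modulo $q$. Consider the integers $i,i'\ge0$ with
$$i+i'\le2k-1,\qquad i-i'\equiv z\pmod q.$$
There are $k-\lfloor z/2\rfloor$ solutions with $i-i'=z$, and $\lfloor z/2\rfloor$ with $i-i'=z-q$. Each of these $k$ solutions gives a corner with $(g,h)=(g_0-i,h_0-i')$. That corner satisfies (2), because $(x-u)+(y-v)<p(i+i'+2)\le w$.

We now prove by induction on $\rho$ that the required sets can be found inside any family that serves each point of rows $r_1\le\dots\le r_\rho$ at least $\rho$ times. The case $\rho=0$ is empty.

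Rank the blocks by $u+v$, breaking ties in a fixed way. For $r\in\{r_1,\dots,r_\rho\}$, let $\mathrm{Top}(x,r)$ be the $\rho$ highest blocks among those with $u\le x$ and $v\le r$. All of them serve $(x,r)$.

As $x$ increases, candidates are only added. Hence each block belongs to $\mathrm{Top}(x,r_1)$ for an interval of values of $x$. Choose one member of this set at the first stage of the cell. Whenever the chosen block leaves, choose a block that enters at that step. One exists because the set has constant size. Let $\mathcal F_1$ consist of the chosen blocks. Their intervals partition the stages of the cell, so
$$|\mathcal F_1\cap\mathrm{Top}(x,r_1)|=1\quad\text{for every }x.$$
In particular $\mathcal F_1$ serves row $r_1$, and its blocks have $v\le r_1$.

For $r\ge r_1$, the candidates for $\mathrm{Top}(x,r)$ include those for $\mathrm{Top}(x,r_1)$. So a block of $\mathcal F_1$ in $\mathrm{Top}(x,r)$ is also in $\mathrm{Top}(x,r_1)$. Deleting $\mathcal F_1$ therefore removes at most one block from each $\mathrm{Top}(x,r)$. The other rows are still served $\rho-1$ times, and the induction hypothesis applies. ■

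### C. Proof of Theorem 2

*Concentration.* Let $(Z_i)$ be a stationary Markov chain whose kernel has norm $\lambda<1$ on mean-zero functions, and let $f$ take values in $[0,1]$. Fan, Jiang and Sun [11, Theorem 2.1 of the arXiv version] prove that, for all real $s$,
$$E\exp\Bigl(s\sum_{i\le N}\bigl(f(Z_i)-Ef(Z_i)\bigr)\Bigr)\le\exp\Bigl(\frac{1+\lambda}{1-\lambda}\cdot\frac{Ns^2}{8}\Bigr).$$
Take $f$ to be the mean throughput in a state. By Hoeffding's lemma, the throughput noise contributes a further factor $e^{Ns^2/8}$. The initial law contributes at most a factor $B$. Since $1-\lambda\ge\varepsilon/2$, the Chernoff bound gives
$$P\bigl(|\hat\mu^j(N)-\mu^j|>\delta\bigr)\le2B\exp(-\varepsilon N\delta^2/2). \tag{9}$$

*Sample sizes.* Fix $p$ and $\beta$ satisfying (1). Since $\beta^{x+1}-\beta^x>W$,
$$x(n,y)\le x(n,y-1)\le x(n,y)+1.$$
Hence $N(n,y)$ is nondecreasing in each argument, and raising either argument by one multiplies it by at most $\beta$. The definition of the stages also gives
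$$\beta^{x(n,y)+1}\ge n-y+1,\qquad\text{and}\qquad n-y\ge\tfrac12\beta^{x(n,y)}\ \text{ if }x(n,y)\ge1. \tag{10}$$
In particular $N(n,y)\le\beta^{n+2}$ for $y\le n$. A long block therefore meets every demand of its frame. No RAT makes a fourth request, so $3M$ passes suffice.

*Charging.* Charge each spare or long block to its own frame, and each lattice block to the frame in which its cell opens. For each $x\ge1$, at most one band enters stage $x$ in frame $m$, namely the one with $aW=m-\beta^x$. It accounts for at most $J+3M$ blocks charged to $m$, each of length at most $\beta^{aW+x+3W}\le\beta^{m-x}$. The total length charged to frame $m$ is thus at most
$$3M\beta^{m+2}+2(J+3M)\beta^{m-1}\le\beta^{m+3}. \tag{11}$$

*Accurate frames.* Fix $j$ with $\Delta_j>0$. Let $Y$ be the least scale with $6\delta_Y<\Delta_j$. Then $Y\ge1$ and
$$1/I_j\le\beta^Y\le36\beta/I_j\le\beta^2/I_j. \tag{12}$$
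Because the RATs are rested, we may generate each RAT's whole throughput sequence in advance. For $m\ge Y$, let $\mathcal E_m$ be the event that
$$|\hat\mu^i(N(m,y))-\mu^i|\le\delta_y\quad\text{for all RATs }i\text{ and all }y\le Y.$$
By (9), (10) and (1),
$$P(\mathcal E_m^c)\le4BMe^{-\beta(m-Y+1)/2}\le\beta^{-(W+3)(m-Y+1)}. \tag{13}$$

*Claim 1. On $\mathcal E_m$, frame $m$ ends with $\eta_j\in\{Y-1,Y\}$. At each scale $y\le Y$, the maximum over active RATs equals the maximum over all RATs.*

A RAT with gap at most $2\delta_y$ survives all scales up to $y$, for any $y\le Y$. A maximizer of $\hat\mu^i(N(m,y))$ over all RATs has such a gap, which proves the second statement. For $y\le Y-2$ we have $\Delta_j\le6\delta_{Y-1}\le2\delta_y$, so $j$ survives those scales. If it reaches scale $Y$, its estimate is more than $4\delta_Y$ below the maximum, and it is removed.

*Claim 2. Let $m>Y$ and $x=x(m,Y)$, and assume $\mathcal E_{m-1}\cap\mathcal E_m$. RAT $j$ makes a request in frame $m$ only if a band containing $Y-1$ or $Y$ enters a stage in that frame. It makes at most two requests. Each block it receives by request has length at most $\beta^{Y+x+W+3}$, and at most $\beta^{Y+3}$ if $x=0$.*

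If no such band enters a stage, the sample sizes at scales $Y-1$ and $Y$ are unchanged. By Claim 1, $\eta_j$ is unchanged as well. By monotonicity of $N$, RAT $j$ already has every sample it needs.

Otherwise, suppose such a band $a$ enters stage $x'$. RAT $j$ begins the frame with at least $N(m-1,Y-1)$ samples and needs at most $N(m,Y)\le\beta^2N(m-1,Y-1)$. All demands are powers of $\beta$, so it makes at most two requests.

We have $Y\le(a+1)W\le Y+W$ and $x\le x'\le x+1$. The spare block of band $a$ therefore has length between $N(m,Y)$ and $\beta^{Y+x+W+3}$, and the shortest adequate block is no longer than it. If $x=0$, band $a$ does not contain $Y$. Then $(a+1)W=Y$ and $x'=1$, so the spare block has length $\beta^{Y+3}$.

*Claim 3. Suppose $x=x(m,Y)\ge1$, and let the cell containing $(x,Y)$ open in frame $m_0$. Then $m_0>Y$, and on $\mathcal E_{m_0-1}\cap\mathcal E_m$ RAT $j$ makes no request in frame $m$.*

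The inequality holds because $\beta>W$. By Claim 1, RAT $j$ receives a row $r\ge Y$ in this cell. One of its reserved blocks serves $(x,r)$. That block is played before the passes of frame $m$, and by (2) its length is at least $\beta^{x+r+2}\ge N(m,Y)$. On $\mathcal E_m$, RAT $j$ needs no more.

*Proof of 2.i:* Let slot $t$ lie in frame $n$, and put $X=x(n,Y)$. Divide the blocks played on $j$ in frames up to $n$ into four classes.

(a) *Blocks charged to frames $m\le Y$.* By (11), their total length is at most $2\beta^{Y+3}$.

(b) *Blocks charged to frames $m>Y$ for which $\mathcal E_{m-1}\cap\mathcal E_m$ fails.* By (11) and (13), their expected total length is at most
$$\sum_{d\ge1}2\beta^{-(W+3)d}\beta^{Y+d+3}\le\beta^Y.$$

Every other block is charged to a frame $m>Y$ for which $\mathcal E_{m-1}\cap\mathcal E_m$ holds. RAT $j$ is not the leader in such a frame, so the block is reserved or requested.

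(c) *The remaining reserved blocks.* By Claim 1 their rows lie in $[Y-1,Y+1]$. They come from at most two bands, whose stages in frame $n$ are at most $X+1$. Each band and stage $x$ contributes at most $J$ blocks, each of length at most $\beta^{x+Y+w+3}$. There are thus at most $2J(X+1)$ such blocks, of total length at most $4J\beta^{X+Y+w+4}$.

(d) *The remaining requested blocks.* Fix $x\le X$. While $x(m,Y)=x$, the band of $Y$ enters a stage at most once, and the band of $Y-1$ at most twice. By Claim 2 there are at most six requests for this $x$. If $x\ge1$, Claim 3 and (13) show that the probability of any such request is at most $\beta^{-(W+3)}$. So there are at most $6(X+1)$ blocks in this class, of expected total length at most
$$6\beta^{Y+3}+6\sum_{x=1}^X\beta^{Y+x}\le6\beta^{Y+3}+12\beta^{X+Y}.$$

Adding the four classes gives
$$E[T^j(t)]\le(4J+21)\beta^{X+Y+w+4}\le\beta^{X+Y+w+5}.$$
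We have $t\ge\beta^n$: this is trivial for $n=0$, and otherwise follows from the long blocks of frame $n-1$. If $X\ge1$, then (10) and (12) give
$$\beta^X\le2(n-Y)\le(n-Y)\ln\beta\le\ln(tI_j).$$
So $\beta^X\le\ln(e+tI_j)$ in all cases. Using (12) once more,
$$E[T^j(t)]\le\beta^{w+7}\ln(e+tI_j)/I_j.$$
Take $\beta=\lfloor C^{1/(w+7)}\rfloor$. For each fixed $p$, this satisfies (1) once $C$ is large in terms of $M$, $B$ and $p$. The case $p=1$ determines $C_0$.

*Proof of 2.ii:* In one frame, each RAT reserves blocks in at most two cells and makes at most three requests. Each reserved or requested block causes at most two switches. All other switches occur at frame boundaries. Since $n\le\log_\beta t$,
$$S(t)\le(4JM+6M+1)(1+\log_\beta t).$$

If the best RAT is unique, every switch begins or ends a block played on an inferior RAT. For each such RAT, the expected number of blocks in classes (a) and (b) is bounded independently of $t$, because every block has length at least one. Classes (c) and (d) contain $O(X+1)=O(\ln\ln t)$ blocks.

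*Proof of 2.iii:* By frame $n\ge1$, at most $(n/W+1)((\log_\beta n)/W+1)$ cells have opened. Each accounts for at most $J$ lattice blocks and $3MW$ spare blocks. There are also $3M(n+1)$ long blocks. Hence
$$\limsup_{t\to\infty}\frac{A(t)}{\ln t\,\ln\ln t}\le\frac{J+3MW}{W^2\ln^2\beta}=\frac{q(1+w^{-2})^2+3M/w}{(w\ln\beta)^2}.$$
For fixed $p$, we have $w\ln\beta/\ln C\to w/(w+7)$ as $C\to\infty$. Letting $p$ grow sufficiently slowly with $C$ preserves (1) and makes the right side $(q+o(1))/\ln^2C$. ■

### D. Proof of Theorem 3

*Lower bounds.* Use the notation of Appendix A, with $C$ large enough that $\kappa>0$.

Under (G2), if $x'\ge1$ and $y\le e^{x'}$, then
$$E[U(2t(x',y))]\le kCe^y(\ln3+y+e^{x'})\le3kCe^{x'+y}.$$
So the points with $x\ge x_0$ and $y_0\le y\le e^{x-D}$ are admissible. Take the single value $x=\lfloor\ln\ln T\rfloor-1$. This gives $\Omega(\ln T)$ points, all with $t(x,y)\le T$, and Lemma 2 yields $E[A(T)]=\Omega(\ln T)$.

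Under (G1), fix an integer $L\ge1$. The scales $y_0\le y<y_0+L$ involve finitely many instances, so there is an $x_1$ beyond which all points at these scales are admissible. For large $T$, apply Lemma 2 with $x_1\le x\le\ln\ln T-1$. It gives $\liminf E[A(T)]/\ln\ln T\ge\kappa L$, and $L$ is arbitrary.

*Upper bounds.* We use successive elimination with standard restarts at squared horizons, as in [5]. Epoch $n\ge0$ has $\lceil\exp(2^n)\rceil$ slots and an integer depth $0\le d_n\le2^n$. For $y=0,\dots,d_n$, phase $y$ consists of $M$ blocks of length
$$N_y=\lceil6/\varepsilon\rceil2^n4^y.$$
One final block fills the rest of the epoch. The list is truncated if the epoch ends earlier.

All RATs start each epoch active. The $i$th block of a phase goes to RAT $i$ if it is active. Every other block goes to an arbitrary active RAT. After phase $y$, remove each RAT whose $\hat\mu^i(N_y)$ is more than $4\cdot2^{-y}$ below the active maximum.

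By (9), all estimates in epoch $n$ have their intended accuracy $2^{-y}$, except with probability at most $2BM(2^n+1)\exp(-3\cdot2^n)$. Multiplying by the epoch length and summing over $n$ shows that inaccurate epochs contribute at most $2BM$ slots in expectation.

Fix an inferior RAT $j$. Let $Y$ be the least integer with $6\cdot2^{-Y}<\Delta_j$, so that $4^Y\le144/\Delta_j^2$. In an accurate epoch with $d_n\ge Y$, a best RAT stays active and $j$ is not used after phase $Y$. It therefore receives at most
$$M\sum_{y=0}^{Y}N_y\le1344M2^n/I_j \tag{14}$$
slots. If $d_n=2^n$, the epoch ends before its final block can begin, so (14) also holds when $d_n<Y$. The sum of $2^n$ over the epochs begun by time $t$ is at most $4\ln(e+t)$.

With $d_n=2^n$, we obtain $A(t)=O(\ln t)$ and
$$E[T^j(t)]\le5376M\ln(e+t)/I_j+2BM.$$
This gives (G2) for $C\ge6000MB$.

Finally, epoch $n$ has at most $M(d_n+1)+1$ blocks, and $O(\ln\ln t)$ epochs begin by time $t$. Given $\phi(t)\to\infty$, let $d_n$ increase to infinity slowly enough that $A(t)\le\phi(t)\ln\ln t$ for all large $t$. On each instance, only finitely many epochs have $d_n<Y$. They add a constant to $E[T^j(t)]$, so (G1) holds. ■
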